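# Convergence Rates of Reliable Solutions for a Quasilinear Elliptic Equation with Uncertain Coefficients

Claude

*Autonomous unpublished manuscript*

The largest of finitely many local mean values of the solution of $-(a(u)u')'=f$ on an interval is maximized over coefficients $a$ with given pointwise bounds and a given Lipschitz constant. It was known that a subsequence of finite element approximations of this problem converges. We prove error estimates in terms of the mesh size $h$ and the step $k$ used for the coefficient. The error in the maximal value is always $O(h+k)$. It is $O(h^2+k^2)$ if $f$ is a finite measure and the derivatives of the bounds have bounded variation. If, in addition, $f\in L^2$ and $f\ne0$ a.e., then, for almost every choice of the averaging intervals, every discrete worst coefficient and its state lie within $O(h+k)$ of an exact worst coefficient and its state. One-dimensional examples show that the exponents in the estimates are optimal and that the coefficient estimate can fail for exceptional intervals. The estimate of the maximal value is also proved for orthotropic Dirichlet problems with $L^2$ sources on convex polygons and polyhedra.

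*Key Words:* quasilinear elliptic equation; reliable solution; worst scenario; error estimate; quadratic growth.

## 1. INTRODUCTION: MAXIMIZATION PROBLEM

If the conductivity of a body is known only within bounds, a safe design must allow for the highest temperature compatible with them. Hlaváček [12] formulated this as the search for a *reliable solution*. We ask how accurately such a solution is computed, starting from the model of Chleboun [5].

Let $\Omega=(0,1)$, let $\Gamma_1$ be $\{0\}$ or $\{0,1\}$, and put $\Gamma_2=\{0,1\}\setminus\Gamma_1$ and $V=\{v\in H^1(\Omega):v|_{\Gamma_1}=0\}$. Given $f\in V^*$, a boundary flux $g$, and a constant $\bar u$, the state $u=u(a)\in\bar u+V$ is defined by

$$
(a(u)u',v')=\langle f,v\rangle_\Omega+\langle g,v\rangle_{\Gamma_2}\qquad\forall v\in V. \tag{1.1}
$$

Here $(\cdot,\cdot)$ is the $L^2$ product. The norms of $L^2$, $H^1$, $H^2$ and the supremum norm are written $\|\cdot\|_0$, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$.

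Fix $L>0$, $0<\lambda\le\Lambda$, and $T_l<T_r$. Let $\mathcal A$ consist of the $L$-Lipschitz functions $a:\mathbb R\to[\lambda,\Lambda]$ that are constant on $(-\infty,T_l]$ and on $[T_r,\infty)$. For given $a_{\min}\le a_{\max}$ in $\mathcal A$, the admissible set is

$$
\mathcal U_{\rm ad}=\{a\in\mathcal A:\ a_{\min}\le a\le a_{\max}\}.
$$

Let $G_1,\dots,G_J\subset\Omega$ be nonempty open intervals, let $\Phi_j(v)$ be the mean of $v$ over $G_j$, and put $\Phi=\max_j\Phi_j$, $\Psi_j(a)=\Phi_j(u(a))$, $\Psi(a)=\Phi(u(a))$. The Maximization Problem is to find $a^0\in\mathcal U_{\rm ad}$ with

$$
\Psi(a^0)=\Psi^0:=\max_{a\in\mathcal U_{\rm ad}}\Psi(a). \tag{1.2}
$$

In [5], states and coefficients are replaced by piecewise linear functions with steps $h$ and $k$. Theorem 3.3 of [5] assumes that the Galerkin solutions are unique. It states that the discrete worst coefficients, their states, and the maximal values converge along a subsequence, and it gives no rate. Related existence, convergence, and sensitivity results appear in [6, 10–13]; linear equations are treated in [2]. For a *fixed* coefficient, finite element error estimates are well developed [3, 4, 7, 16]. We know of no earlier convergence rates for (1.2) or its spatial version.

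We supply rates for all three limits in [5, Theorem 3.3]. Put

$$
\varepsilon=h^p+k^q, \tag{1.3}
$$

where $p=2$ if $f$ is a finite measure and $p=1$ otherwise, while $q=2$ if $a_{\min}'$ and $a_{\max}'$ have bounded variation and $q=1$ otherwise.

* The error in the maximal value is $O(\varepsilon)$, with no further assumption (Theorem 3.1).
* Under a quadratic growth condition, every discrete worst coefficient is within $O(\varepsilon^{1/2})$ of a solution of (1.2). For $f\in L^2$, the states satisfy the same bound in $H^1$ (Theorem 4.2).
* The growth condition holds for almost every choice of the intervals if, for instance, $f\in L^1$ and $f\neq0$ a.e. (Theorem 4.1).
* For orthotropic Dirichlet problems with $f\in L^2$ on convex polygons and polyhedra, the error in the maximal value is $O(h^2+k^q)$ (Theorem 5.1). Here the Kirchhoff transformation does not linearize the equation, and uniqueness of Galerkin solutions is not assumed.

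Section 6 shows that the one-dimensional estimates are sharp.

Positive constants $C,c$ depend on the data, but not on $h$, $k$, or the particular coefficient in $\mathcal A$. We write $\operatorname{med}$ for the middle one of three numbers. The median of three $L$-Lipschitz functions is $L$-Lipschitz.

## 2. KIRCHHOFF TRANSFORMATION

Capital letters denote primitives of coefficients, as in $A(t)=\int_{\bar u}^ta$. Let $z\in V$ solve (1.1) with $a(u)u'$ replaced by $z'$. Since $A(u)'=a(u)u'$, the unique state is given by

$$
A(u(a))=z,\qquad u(a)'=z'/a(u(a)); \tag{2.1}
$$

see [5, Theorem 2.1]. Consequently, for $a,b\in\mathcal A$ and $x\in\overline\Omega$,

$$
\int_{u(a)(x)}^{u(b)(x)}b\,dt=\int_{\bar u}^{u(a)(x)}(a-b)\,dt. \tag{2.2}
$$

We compare coefficients through their primitives and set $d(a,b)=\sup_{\mathbb R}|A-B|\in[0,\infty]$.

LEMMA 2.1. *Let $a,b\in\mathcal A$.*

(i) *$\|u(a)-u(b)\|_\infty\le d(a,b)/\lambda$ and $\|u(a)-u(b)\|_1\le C\|a-b\|_\infty$.*

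(ii) *If $(a(t)-b(t))(t-\bar u)\ge0$ for all $t$, then $u(a)\le u(b)$. Equality holds at $x$ if and only if $a=b$ between $\bar u$ and $u(a)(x)$.*

*Proof.* Assertion (ii) and the first bound follow from (2.2). Since $|u(a)-\bar u|\le\|z\|_\infty/\lambda$, (2.2) also gives $\|u(a)-u(b)\|_\infty\le C\|a-b\|_\infty$. The formula for $u(a)'$ then gives the second bound, which is also contained in [5, Lemma 2.2]. ∎

Put $\pi(t)=\operatorname{med}(T_l,t,T_r)$ and $S=[s_-,s_+]=[a_{\min}(\bar u),a_{\max}(\bar u)]$. For $s\in S$ define

$$
a_s(t)=\operatorname{med}\bigl(a_{\min}(t),\ s-L(\pi(t)-\pi(\bar u)),\ a_{\max}(t)\bigr), \tag{2.3}
$$

and write $u_s=u(a_s)$, $\varphi_j(s)=\Phi_j(u_s)$. The next theorem makes precise a shape described informally in [5, Remark 4.1].

THEOREM 2.1. *We have $a_s\in\mathcal U_{\rm ad}$ and $a_s(\bar u)=s$. If $a\in\mathcal U_{\rm ad}$ and $a(\bar u)=s$, then $u(a)\le u_s$ on $\overline\Omega$. Hence $\Psi^0=\max_j\max_{s\in S}\varphi_j(s)$.*

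*Proof.* The first assertion is immediate. Put $\ell(t)=L|\pi(t)-\pi(\bar u)|$. Every $a\in\mathcal A$ satisfies $|a(t)-a(\bar u)|\le\ell(t)$. Applying this to the two bounds, we obtain

$$
a_s(t)=\begin{cases}\max\{a_{\min}(t),\,s-\ell(t)\}&\text{if }\pi(t)\ge\pi(\bar u),\\ \min\{a_{\max}(t),\,s+\ell(t)\}&\text{if }\pi(t)\le\pi(\bar u).\end{cases} \tag{2.4}
$$

Thus an admissible $a$ with $a(\bar u)=s$ satisfies $(a-a_s)(t)(t-\bar u)\ge0$, and Lemma 2.1(ii) applies. The maxima exist because $\|a_s-a_{s'}\|_\infty\le|s-s'|$, so that each $\varphi_j$ is continuous. ∎

## 3. APPROXIMATION

Let $h=1/N$ and $x_i=ih$. Let $V_h\subset V$ be the space of continuous piecewise linear functions on this mesh, and let $I_h$ be nodal interpolation. A Galerkin solution is a function $u_h\in\bar u+V_h$ that satisfies (1.1) for all $v\in V_h$.

For $M\ge2$ put $k=(T_r-T_l)/(M-1)$ and $T_i=T_l+(i-1)k$. As in [5], let $\mathcal U^M_{\rm ad}$ consist of those $b\in\mathcal A$ that are linear on each $[T_i,T_{i+1}]$ and satisfy

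$$
a_{\min}(T_i)\le b(T_i)\le a_{\max}(T_i),\qquad i=1,\dots,M.
$$

Such a $b$ need not be admissible, but $\tilde b=\operatorname{med}(a_{\min},b,a_{\max})$ is.

Uniqueness of Galerkin solutions is delicate when the coefficient also depends on $x$ [1, 17]. Here it follows from the classical nodal exactness of linear elements.

LEMMA 3.1. *For every $a\in\mathcal A$ and every $h$, the only Galerkin solution is $u_h(a)=I_hu(a)$. The error $e=u(a)-u_h(a)$ satisfies*

$$
\|e\|_{L^1}\le Ch^p,\qquad\|e\|_\infty\le Ch^{p/2},\qquad\|e\|_1\le C\bigl(h^{p/2}+\|z-I_hz\|_1\bigr).
$$

*Proof.* The Galerkin equations read $((A(u_h)-z)',v_h')=0$ for all $v_h\in V_h$. Since $v_h'$ is piecewise constant, we may replace $A(u_h)-z$ by its interpolant, which lies in $V_h$. The equations are therefore equivalent to $A(u_h(x_i))=z(x_i)$ for all $i$, that is, to $u_h=I_hu$ with $u=u(a)$.

Always $\|e\|_{L^1}\le h\|u'\|_{L^1}\le Ch$. If $f$ is a finite measure, then $z'$ has bounded variation, and (2.1) gives

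$$
\operatorname{Var}u'\le\lambda^{-1}\operatorname{Var}z'+L\lambda^{-2}\|z'\|_\infty\|u'\|_{L^1}\le C.
$$

Hence $\|e\|_{L^1}\le h^2\operatorname{Var}u'\le Ch^2$.

In both cases $|u(x)-u(y)|\le|z(x)-z(y)|/\lambda\le C|x-y|^{p/2}$, which proves the second bound. Finally, $(I_hu)'$ is the best piecewise constant approximation of $u'$ in $L^2$. Comparing it with $(I_hz)'/a(u(x_i))$ on $(x_i,x_{i+1})$ proves the third bound. ∎

Put $\Psi_j^h(a)=\Phi_j(u_h(a))$ and $\Psi^h=\max_j\Psi^h_j$. The Approximate Maximization Problem is to find $b\in\mathcal U_{\rm ad}^M$ with

$$
\Psi^h(b)=\max_{\mathcal U^M_{\rm ad}}\Psi^h. \tag{3.1}
$$

It has a solution, since $\Psi^h$ is continuous and $\mathcal U_{\rm ad}^M$ is compact.

Nodal interpolation of an arbitrary admissible coefficient is only first-order accurate, even in the distance $d$. Local averaging gains an order and keeps the Lipschitz constant.

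LEMMA 3.2. (i) *If $b\in\mathcal U_{\rm ad}^M$, then $\|b-\tilde b\|_\infty\le Lk$ and $d(b,\tilde b)\le Ck^q$.*

(ii) *For every $a\in\mathcal U_{\rm ad}$ there is $b\in\mathcal U^M_{\rm ad}$ with $d(a,b)\le Ck^q$.*

*Proof.* (i) The function $b$ lies between the piecewise linear interpolants of $a_{\min}$ and $a_{\max}$. So $|b-\tilde b|$ is at most the larger of the two interpolation errors. These vanish outside $[T_l,T_r]$, are bounded by $Lk$, and have $L^1$ norms at most $Ck^q$.

(ii) For $1<i<M$ let $D_i=(T_i-k/2,T_i+k/2)$, and let $m_i$ be the mean of $a$ over $D_i$. Put $m_1=a(T_1)$ and $m_M=a(T_M)$. Then $|m_{i+1}-m_i|\le Lk$ for all $i$. For $i=1<M-1$ this holds because the mean distance from $T_1$ to the points of $D_2$ is $k$, and the other end is symmetric. Thus the piecewise linear function $Qa$ with nodal values $m_i$ belongs to $\mathcal A$.

Let $\bar a(t)=m_i$, where $T_i$ is the node nearest to $t$. Both $a-\bar a$ and $Qa-\bar a$ vanish outside $[T_l,T_r]$ and are bounded by $Lk$. The first has mean zero on each $D_i$, and the second on each $[T_i,T_{i+1}]$. In the integral of either function over an interval, only two end pieces of length at most $k$ contribute. Hence $d(a,Qa)\le4Lk^2$.

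Define $b$ by the nodal values $\operatorname{med}(a_{\min}(T_i),m_i,a_{\max}(T_i))$. Then $b\in\mathcal U_{\rm ad}^M$, and $b=Qa$ outside $(T_l,T_r)$. For $1<i<M$, the number $m_i$ lies between the means of the two bounds over $D_i$. Therefore

$$
|b(T_i)-m_i|\le\delta_i(a_{\min})+\delta_i(a_{\max}),\qquad\delta_i(v)=\Bigl|\frac1k\int_{D_i}v\,dt-v(T_i)\Bigr|.
$$

For either bound $v$ we have $\delta_i(v)\le Lk$. If $q=2$, then also $\delta_i(v)\le k\operatorname{Var}_{D_i}v'$, because $\delta_i$ vanishes on linear functions. Summation gives $\|b-Qa\|_{L^1(\mathbb R)}\le Ck^q$. ∎

THEOREM 3.1. *For all $h$ and $M$, every solution $b$ of (3.1) satisfies*

$$
|\Psi^h(b)-\Psi^0|\le C\varepsilon,\qquad0\le\Psi^0-\Psi(\tilde b)\le C\varepsilon.
$$

*Proof.* By Lemmas 2.1 and 3.1,

$$
|\Psi_j^h(\hat a)-\Psi_j(a)|\le C\bigl(h^p+d(a,\hat a)\bigr),\qquad a,\hat a\in\mathcal A. \tag{3.2}
$$

The same bound holds for the maxima over $j$. Let $\hat b$ be given by Lemma 3.2(ii) for a solution of (1.2). Then

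$$
\Psi^0-C\varepsilon\le\Psi^h(\hat b)\le\Psi^h(b)\le\Psi(\tilde b)+C\varepsilon\le\Psi^0+C\varepsilon.\qquad∎
$$

*Remark* 3.1. The functions $\tilde b$ form a maximizing family in the compact set $\mathcal U_{\rm ad}$. With Lemmas 2.1 and 3.1, this recovers [5, Theorem 3.3] without its uniqueness hypothesis. ∎

## 4. SENSITIVITY ANALYSIS

To pass from values to maximizers, we need to know how fast $\varphi_j$ falls away from its maximum. Call $G_j$ *regular* if there are $s_j\in S$ and $\gamma>0$ such that

$$
\varphi_j(s)\le\varphi_j(s_j)-\gamma(s-s_j)^2\qquad\forall s\in S. \tag{4.1}
$$

LEMMA 4.1. *For $s<s'$ in $S$ and $x\in\overline\Omega$,*

$$
u_s(x)-u_{s'}(x)\ge c\,z(x)(s'-s)(s'-s_-)\quad\text{if }z(x)\ge0, \tag{4.2}
$$

$$
u_{s'}(x)-u_s(x)\ge c\,|z(x)|(s'-s)(s_+-s)\quad\text{if }z(x)\le0. \tag{4.3}
$$

*Proof.* Let $z(x)\ge0$ and $r=(s'-s_-)/(4L)$. We have $a_{s'}\ge a_s$ everywhere. On $[\bar u,\bar u+r]$ we have $\ell\le Lr$ and $a_{\min}\le s_-+Lr$. There (2.4) yields

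$$
a_{s'}-a_s\ge\min\{s'-s,\ s'-s_--2Lr\}\ge(s'-s)/2.
$$

Since $u_{s'}(x)-\bar u\ge z(x)/\Lambda$, identity (2.2) gives

$$
\Lambda\bigl(u_s(x)-u_{s'}(x)\bigr)\ge\tfrac12(s'-s)\min\{r,z(x)/\Lambda\}.
$$

Both $r$ and $z$ are bounded, so the minimum is at least $c\,rz(x)$. This proves (4.2). For (4.3), take $r=(s_+-s)/(4L)$ and use the second line of (2.4) on $[\bar u-r,\bar u]$. ∎

The next proof uses the monotone dependence of maximizers on a parameter, an idea due to Topkis [19]. For the general principle that second-order conditions hold for almost all parameters, see [18].

THEOREM 4.1. (i) *An interval on which $z$ does not change sign and does not vanish identically is regular.*

(ii) *For every $\alpha\in[0,1)$, the interval $(\alpha,\beta)$ is regular for almost every $\beta\in(\alpha,1)$ with $z(\beta)\ne0$.*

*In particular, if $f\in L^1(\Omega)$ and $f\ne0$ a.e., then almost every interval is regular.*

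*Proof.* For (i), integrate (4.2) with $s=s_-$, or (4.3) with $s'=s_+$.

For (ii), it suffices to let $\beta$ range over an open interval $I\subset(\alpha,1)$ on which $z$ is bounded away from zero. The substitution $s\mapsto s_-+s_+-s$ turns (4.3) into an inequality of the form (4.2), so we may assume $z>0$ on $I$.

Put $F(s,\beta)=\int_\alpha^\beta u_s\,dx$, and choose a maximizer $\sigma(\beta)$ of $F(\cdot,\beta)$ for each $\beta\in I$. Suppose that $\beta,\beta'\in I$, $s'=\sigma(\beta')$, and $(s'-s)(\beta'-\beta)>0$. Then (4.2) gives

$$
\begin{aligned}
F(s',\beta)-F(s,\beta)&=F(s',\beta')-F(s,\beta')+\int_\beta^{\beta'}(u_s-u_{s'})\,dx\\
&\ge c\,|\beta'-\beta|\,|s'-s|\,(\max\{s,s'\}-s_-)>0.
\end{aligned} \tag{4.4}
$$

This is impossible for $s=\sigma(\beta)$. Hence $\sigma$ is nonincreasing, and so it is differentiable almost everywhere.

Fix a point $\beta$ of differentiability and put $s^0=\sigma(\beta)$. Since $\sigma$ is bounded, there is $\kappa$ with $|\sigma(\beta')-s^0|\le\kappa|\beta'-\beta|$ on $I$. Choose $\theta>0$ so that $\theta\kappa\le1/2$ and $\beta\pm\theta(s_+-s_-)\in I$. For $s\ne s^0$ take $\beta'=\beta+\theta(s^0-s)$. Then $s'=\sigma(\beta')$ satisfies $|s'-s^0|\le|s-s^0|/2$. It follows that

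$$
(s'-s)(\beta'-\beta)>0,\qquad|s'-s|\ge\tfrac12|s-s^0|,\qquad\max\{s,s'\}\ge\tfrac12(s^0+s_-).
$$

By (4.4),

$$
F(s^0,\beta)-F(s,\beta)\ge F(s',\beta)-F(s,\beta)\ge\tfrac14c\theta(s^0-s_-)(s-s^0)^2.
$$

This proves regularity if $s^0>s_-$.

If $s^0=s_-$, discard the single point $\inf\{\beta'\in I:\sigma(\beta')=s_-\}$. For any other such $\beta$ there is $\beta'<\beta$ with $\sigma(\beta')=s_-$. Then (4.4) gives $F(s_-,\beta)-F(s,\beta)\ge c(\beta-\beta')(s-s_-)^2$, and (ii) follows.

If $f\in L^1$, then $f=-z''=0$ a.e. on $\{z=0\}$. So $f\ne0$ a.e. implies $z\ne0$ a.e. The regular pairs $(\alpha,\beta)$ form a countable union of relatively closed sets, one for each $\gamma=1/m$, and Fubini's theorem gives the last assertion. ∎

Discrete maximizers have the shape (2.3), up to $O(k)$, on the temperatures that influence the cost.

LEMMA 4.2. *Let $b$ solve (3.1), let $\Psi^h(b)=\Psi_j^h(b)$, and put $s=\tilde b(\bar u)$. There is $b^*\in\mathcal U^M_{\rm ad}$ such that $\|b^*-a_s\|_\infty\le Ck$, $u_h(b^*)=u_h(b)$ on $\overline G_j$, and $b^*=b$ on*

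$$
K_h=\operatorname{conv}\bigl(\{\bar u\}\cup u_h(b)(\overline G_j)\bigr).
$$

*Proof.* Choose $m$ with $\pi(\bar u)\in[T_m,T_{m+1}]$ and set

$$
b^*(T_i)=\begin{cases}\max\{a_{\min}(T_i),\ b(T_{m+1})-L(T_i-T_{m+1})\},&i\ge m+1,\\ \min\{a_{\max}(T_i),\ b(T_m)+L(T_m-T_i)\},&i\le m.\end{cases}
$$

Then $b^*=b$ on $[T_m,T_{m+1}]$, $b^*\le b$ to the right, and $b^*\ge b$ to the left. Thus $b^*\in\mathcal U_{\rm ad}^M$ and $(b-b^*)(t)(t-\bar u)\ge0$ for all $t$. The values $b(T_m)$ and $b(T_{m+1})$ differ from $s$ by at most $2Lk$. Comparison with (2.4) gives $|b^*-a_s|\le Ck$ at the nodes, and hence everywhere.

Lemmas 2.1(ii) and 3.1 give $u_h(b^*)\ge u_h(b)$, whereas optimality gives $\Psi_j^h(b^*)\le\Psi_j^h(b)$. So the two discrete states agree on every element meeting $G_j$. At the endpoints $x_i$ of these elements we therefore have $u(b^*)(x_i)=u(b)(x_i)$. By Lemma 2.1(ii), $b^*=b$ between $\bar u$ and each such value $u(b)(x_i)$. These intervals cover $K_h$. ∎

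Call the index $j$ *active* if $\max_S\varphi_j=\Psi^0$.

THEOREM 4.2. *Assume that $G_j$ is regular for each active $j$. For all $h$, $M$ and every solution $b$ of (3.1), there is a solution $a^0$ of (1.2) such that*

$$
\|b-a^0\|_\infty\le C\varepsilon^{1/2},\qquad\|u_h(b)-u(a^0)\|_1\le C\bigl(\varepsilon^{1/2}+\|z-I_hz\|_1\bigr). \tag{4.5}
$$

*If $f\in L^2(\Omega)$ and $q=2$, both errors are $O(h+k)$.*

*If only one index $j$ is active, then the solutions of (1.2) are exactly the admissible functions that equal $a_{s_j}$ on*

$$
K=\operatorname{conv}\bigl(\{\bar u\}\cup u_{s_j}(\overline G_j)\bigr).
$$

*In that case the whole family converges with the rates (4.5): $b\to a_{s_j}$ in $C(K)$ and $u_h(b)\to u_{s_j}$ in $H^1(G_j)$.*

*Proof.* The left-hand sides of (4.5) are bounded, so we may assume that $\varepsilon$ is small. Take $j$ and $s$ as in Lemma 4.2. Theorem 2.1, (3.2), Lemma 3.2(i), and Theorem 3.1 give

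$$
\varphi_j(s)\ge\Psi_j(\tilde b)\ge\Psi_j^h(b)-C\varepsilon\ge\Psi^0-C\varepsilon.
$$

For small $\varepsilon$, this forces $j$ to be active. Then (4.1) gives $|s-s_j|\le C\varepsilon^{1/2}$. Since $k\le C\varepsilon^{1/2}$ and $h^{p/2}\le\varepsilon^{1/2}$, Lemmas 4.2, 2.1, and 3.1 yield

$$
\|b^*-a_{s_j}\|_\infty+\|u_h(b^*)-u_{s_j}\|_\infty\le C\varepsilon^{1/2}.
$$

Define $K$ as in the statement, using this $j$. Every point of $K$ is within $C\varepsilon^{1/2}$ of $K_h$, and $b=b^*$ on $K_h$. The Lipschitz bound and Lemma 3.2(i) now imply

$$
\delta:=\max_K|\tilde b-a_{s_j}|\le C\varepsilon^{1/2}.
$$

Put $a^0=\operatorname{med}(\tilde b-\delta,\ a_{s_j},\ \tilde b+\delta)$. This function lies pointwise between $\tilde b$ and $a_{s_j}$, so it is admissible. It equals $a_{s_j}$ on $K$, and hence $u(a^0)=u_{s_j}$ on $G_j$ by (2.2). Thus $a^0$ solves (1.2), and $\|b-a^0\|_\infty\le Lk+\delta$.

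The state estimate follows by inserting $u(b)$ and applying Lemmas 3.1 and 2.1(i). If $f\in L^2$, then $p=2$ and $\|z-I_hz\|_1\le Ch$.

Finally, suppose that $j$ is the only active index and that $a$ solves (1.2). Theorem 2.1 and (4.1) force $a(\bar u)=s_j$ and $u(a)=u_{s_j}$ on $\overline G_j$. Lemma 2.1(ii) gives $a=a_{s_j}$ on $K$. The converse follows from (2.2), as above. ∎

## 5. SPATIAL PROBLEMS

In this section $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded convex polygon or polyhedron, and $f\in L^2(\Omega)$. A constant temperature is prescribed on $\partial\Omega$; after a shift, $\bar u=0$. For $a=(a_1,\dots,a_n)\in\mathcal A^n$, the state $u(a)\in H_0^1(\Omega)$ satisfies

$$
\sum_i(a_i(u)\partial_iu,\partial_iv)=(f,v)\qquad\forall v\in H^1_0(\Omega). \tag{5.1}
$$

Let $V_h\subset H_0^1(\Omega)$ be the linear element spaces on a shape-regular family of simplicial meshes. By [14], (5.1) has exactly one solution, and its Galerkin version has at least one. Testing with the solution bounds both in $H^1$, uniformly in $a$ and $h$.

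Each component has its own bounds. The sets $\mathcal U_{\rm ad}$ and $\mathcal U_{\rm ad}^M$ are now products of the previous ones, and $q=2$ requires the derivatives of all the bounds to have bounded variation. We define $\tilde b$ componentwise and put $d(a,b)=\max_id(a_i,b_i)$. The $G_j$ may be any subsets of $\Omega$ of positive measure.

The De Giorgi–Nash estimates [8, Theorems 8.16 and 8.29] give $\vartheta\in(0,1)$ and $C_1$ with

$$
\|u(a)\|_{C^{0,\vartheta}(\overline\Omega)}\le C_1\qquad\forall a\in\mathcal A^n. \tag{5.2}
$$

Let $\mathcal K$ be the set of $\mu=(\mu_1,\dots,\mu_n)$ with $\lambda\le\mu_i\le\Lambda$ and $|\mu_i(x)-\mu_i(y)|\le LC_1|x-y|^\vartheta$. It is convex and compact in $C(\overline\Omega)^n$. Put $W=H^2(\Omega)\cap H_0^1(\Omega)$ and $P_\mu=-\sum_i\mu_i\partial_i^2$.

LEMMA 5.1. (i) *For $\mu\in\mathcal K$, the operator $P_\mu:W\to L^2(\Omega)$ is an isomorphism, and $\|P_\mu^{-1}\|\le C$.*

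(ii) *For every $\delta>0$ there is $C_\delta$ such that*

$$
\|w\nabla u(a)\|_0\le\delta\|w\|_1+C_\delta\|w\|_0\qquad\forall a\in\mathcal A^n,\ w\in H^1(\Omega). \tag{5.3}
$$

(iii) *$\|u(a)\|_2\le C$ for all $a\in\mathcal A^n$.*

*Proof.* (i) For constant $\mu$, the operator is an isomorphism by $H^2$ regularity on convex domains [9, Theorem 3.2.1.2]. Its inverse is bounded uniformly over constant $\mu$, by compactness. Freezing the coefficients on a fine partition of unity gives

$$
\|w\|_2\le C(\|P_\mu w\|_0+\|w\|_1),\qquad w\in W,\ \mu\in\mathcal K.
$$

Thus each $P_\mu$ is semi-Fredholm. Its index is constant on the convex set $\mathcal K$, and is therefore zero.

If $P_\mu w=0$, then $w\in C(\overline\Omega)$ by embedding. Also $w\in C^2(\Omega)$, because the coefficients are Hölder continuous [8, Theorem 9.19]. The maximum principle gives $w=0$, so $P_\mu$ is invertible. Since $\mu\mapsto P_\mu$ is norm continuous on the compact set $\mathcal K$, the inverses are uniformly bounded.

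(ii) We use a device from [15]. Cover $\overline\Omega$ by finitely many balls of radius $r\le1$ centered in $\overline\Omega$. Take smooth $\zeta_\nu$ supported in these balls, with $\sum\zeta_\nu^2=1$ on $\overline\Omega$. Let $\kappa_\nu=0$ if the ball meets $\partial\Omega$; otherwise let $\kappa_\nu$ be the value of $u=u(a)$ at its center. By (5.2), $|u-\kappa_\nu|\le Cr^\vartheta$ on the part of the ball in $\Omega$.

For smooth $w$, put $v=\zeta_\nu w$ and test (5.1) with $(u-\kappa_\nu)v^2\in H_0^1(\Omega)$. This gives

$$
\lambda\|v\nabla u\|_0^2\le Cr^\vartheta\bigl(\|v\nabla u\|_0\|\nabla v\|_0+\|f\|_0\|v\|_{L^4}^2\bigr).
$$

Hence $\|v\nabla u\|_0^2\le Cr^\vartheta\|v\|_1^2$. Since $\sum_\nu|\nabla(\zeta_\nu w)|^2=|\nabla w|^2+w^2\sum_\nu|\nabla\zeta_\nu|^2$, summation yields

$$
\|w\nabla u\|_0^2\le Cr^\vartheta\|w\|_1^2+C_r\|w\|_0^2.
$$

Choose $r$ small and use density.

(iii) Take $\mu_i=a_i(u)$, so that $\mu\in\mathcal K$ and $|\nabla\mu_i|\le L|\nabla u|$. By (5.3), the operator $Rw=\sum_i\partial_i\mu_i\,\partial_iw$ satisfies

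$$
\|Rw\|_0\le\delta\|w\|_2+C_\delta\|w\|_1
$$

for every $\delta>0$. It is therefore compact from $W$ to $L^2$. The operator $P_\mu-R=-\sum_i\partial_i(\mu_i\partial_i\,\cdot\,)$ has index zero and is injective by coercivity, so it is onto. Uniqueness for this linear equation in $H_0^1$ shows that $u\in W$. Finally, $\|u\|_2\le C\|f+Ru\|_0$, and a small $\delta$ lets us absorb the $H^2$ term. ∎

The second step of the next proof adapts the duality argument of Douglas and Dupont [7]; compare [3, 4, 16]. We need its constants to be uniform over a class of coefficients that are only Lipschitz continuous.

LEMMA 5.2. *Let $a,b\in\mathcal A^n$, and let $u_h$ be any Galerkin solution for $b$. Then*

$$
\|u(a)-u(b)\|_0\le C\,d(a,b),\qquad\|u(b)-u_h\|_0\le Ch^2.
$$

*Proof. Step 1.* Put $e=u(a)-u(b)$ and $\mu_i=\int_0^1a_i(u(b)+\theta e)\,d\theta$. Then $\mu\in\mathcal K$ and $A_i(u(a))-A_i(u(b))=\mu_ie$. Let $w=P_\mu^{-1}e$. Since $A_i(u(a))\in H_0^1(\Omega)$, integration by parts in (5.1) gives

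$$
(f,w)=-\sum_i(A_i(u(a)),\partial_i^2w).
$$

The same identity holds for $b$. Subtracting, we get

$$
\|e\|_0^2=\sum_i\bigl((A_i-B_i)(u(b)),\partial_i^2w\bigr)\le C\,d(a,b)\|e\|_0.
$$

*Step 2.* Now put $u=u(b)$, $e=u-u_h$, and $E_i=B_i(u)-B_i(u_h)\in H_0^1(\Omega)$. Then

$$
\sum_i(\partial_iE_i,\partial_iv_h)=0\quad\forall v_h\in V_h,\qquad
\partial_iE_i=b_i(u_h)\partial_ie+(b_i(u)-b_i(u_h))\partial_iu.
$$

By (5.3), $\|\partial_iE_i\|_0\le C\|e\|_1$. Take $v_h=I_hu-u_h$ and use $\|u-I_hu\|_1\le Ch$, which follows from Lemma 5.1(iii). We obtain $\|e\|_1\le C(h+\|e\nabla u\|_0)$. Another use of (5.3) gives

$$
\|e\|_1\le C(h+\|e\|_0). \tag{5.4}
$$

Let $\mu_i=b_i(u)$ and $w=P_\mu^{-1}e$. Since $|E_i-\mu_ie|\le Le^2/2$,

$$
\begin{aligned}
\|e\|_0^2&=\sum_i\bigl(\partial_iE_i,\partial_i(w-I_hw)\bigr)+\sum_i(E_i-\mu_ie,\partial_i^2w)\\
&\le C\bigl(h\|e\|_1+\|e\|_{L^4}^2\bigr)\|e\|_0.
\end{aligned}
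$$

Together with (5.4) and $H^1\subset L^4$, this yields

$$
\|e\|_0\le C(h^2+\|e\|_0^2). \tag{5.5}
$$

*Step 3.* We claim that $\|e\|_0\to0$ as $h\to0$, uniformly in $b$ and in the choice of $u_h$. Take any $h_m\to0$, any $b^m\in\mathcal A^n$, and corresponding Galerkin solutions. Along a subsequence, $b^m$ converges uniformly to some $b\in\mathcal A^n$, and both the exact and the discrete states converge weakly in $H_0^1$ and strongly in $L^2$. Test their equations with $v\in C_0^\infty(\Omega)$ and with $I_{h_m}v$, respectively. Both limits solve (5.1) for $b$, so they coincide. This proves the claim.

For $h\le h_0$, with $h_0$ independent of $b$, the last term in (5.5) can therefore be absorbed. For $h>h_0$, the estimate follows from the uniform $H^1$ bounds. ∎

The argument of Step 3 also shows that $a\mapsto u(a)$ is continuous into $L^2$, so the maximum $\Psi^0$ is attained. The pairs $(b,u_h)$, where $b\in\mathcal U_{\rm ad}^M$ and $u_h$ is a Galerkin solution for $b$, form a nonempty compact set.

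THEOREM 5.1. *In the setting of this section, let $(b,u_h)$ maximize $\Phi(u_h)$ over all such pairs. Then*

$$
|\Phi(u_h)-\Psi^0|\le C(h^2+k^q),\qquad0\le\Psi^0-\Psi(\tilde b)\le C(h^2+k^q).
$$

*Proof.* The functional $\Phi$ is Lipschitz continuous on $L^2(\Omega)$. Apply Lemma 3.2(ii) to each component of an exact maximizer, and let $\hat u_h$ be any Galerkin solution for the resulting coefficient. Lemmas 5.2 and 3.2(i) give

$$
\Psi^0-C(h^2+k^q)\le\Phi(\hat u_h)\le\Phi(u_h)\le\Psi(\tilde b)+C(h^2+k^q).
$$

Since $\Psi(\tilde b)\le\Psi^0$, both assertions follow. ∎

*Remark* 5.1. Theorem 5.1 bounds the error in the value and the suboptimality of $\tilde b$. It gives no rate for the distance between spatial maximizers. The qualitative theory of [12] also allows mixed boundary conditions, which we have not treated in the spatial case. ∎

## 6. EXAMPLES

All the examples are one-dimensional, with $J=1$ and $\bar u=0$.

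*Example* 6.1 (all three rates are attained). Take $\Gamma_1=\{0\}$, $f=0$, and $g=1$, so that $z(x)=x$. Let $G_1=\Omega$, $[T_l,T_r]=[0,1]$, $\lambda=1$, $L=\Lambda=4$, $a_{\max}=4$, and

$$
a_{\min}(t)=1+t+t^2+\max\{0,t-\tfrac13\},\qquad0\le t\le1.
$$

Then $p=q=2$, and $G_1$ is regular. By (2.2), $a_{\min}$ solves (1.2), and its piecewise linear interpolant $b$ solves (3.1).

The integral of $b-a_{\min}\ge0$ over each cell is at least $k^3/6$, and $u(b)(x)\ge x/4$. So (2.2) gives $\Psi^0-\Psi(b)\ge ck^2$ for small $k$. Moreover,

$$
u(b)''=-b'(u(b))/b(u(b))^3\le-1/64\quad\text{a.e.},
$$

whence $\Psi(b)-\Psi^h(b)\ge ch^2$. Thus $\Psi^0-\Psi^h(b)\ge c(h^2+k^2)$.

Every exact solution $a^0$ has the state $u(a_{\min})$, whose second derivative is also at most $-1/64$. Hence $\|u_h(b)-u(a^0)\|_1\ge ch$.

Since $\int_0^{1/2}a_{\min}<1$, Theorem 4.2 shows that $a^0=a_{\min}$ on $[0,1/2]$. For $k=2^{-m}$, $m\ge1$, the kink at $1/3$ divides a cell in the ratio $1:2$. Every linear function on that cell differs from $a_{\min}$ by at least $k/9$ somewhere, so $\|b-a^0\|_\infty\ge k/9$. With $h=k=2^{-m}$, all three errors have exactly the orders in Theorems 3.1 and 4.2.

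*Example* 6.2 (the exponent one cannot be raised for general data). The Takagi-type function

$$
\omega(t)=\sum_{i\ge1}i^{-2}\operatorname{dist}(t,2^{-i}\mathbb Z)
$$

has Lipschitz constant less than $2$. On the grid of step $2^{-m}$, it exceeds its interpolant by at least $m^{-2}\operatorname{dist}(t,2^{-m}\mathbb Z)$.

In Example 6.1, replace $a_{\min}$ by $1+\omega$ on $[0,1]$, and take $h=k=2^{-m}$. Then (2.2) and Lemma 3.1 give $\Psi^h(b)-\Psi^0\ge ck/m^2-Ck^2$.

Alternatively, take $a_{\min}=a_{\max}=1$, $g=0$, and $\langle f,v\rangle_\Omega=(\omega',v')$. Then $z=\omega$, and the error in the value is at least $h/(4m^2)$ for $h=2^{-m}$. Thus neither $p=1$ nor $q=1$ can be replaced by a larger exponent without further assumptions.

*Example* 6.3 (exceptional intervals exist). Let $L=\lambda=1$, $\Lambda=7/2$, $[T_l,T_r]=[-1,3]$, and

$$
a_{\min}(t)=\operatorname{med}(1,\,2.9-t,\,7/2),\qquad a_{\max}(t)=\operatorname{med}(1,\,3.1-t,\,7/2).
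$$

Then $S=[2.9,3.1]$ and $a_s(t)=\operatorname{med}(1,s-t,7/2)$.

Let $\Gamma_1=\{0,1\}$. Let $z$ be the piecewise linear function with values $0,\frac{71}{16},0,-\frac{67}{28},0$ at the points $0,\,0.2,\,0.271,\,0.74,\,1$. Put $f=-z''$ and $G_1=(0.2,0.74)$. Again $p=q=2$. The two slopes of $z$ on $G_1$ are $-125/2$ and $-250/49$.

Write $\tau=s-1$ and $\rho=7/2-s$. For all $s\in S$ we have $A_s(\tau)<71/16$ and $A_s(-\rho)>-67/28$. Integrating $A_s^{-1}$ gives

$$
\begin{aligned}
\int_{G_1}u_s\,dx&=\frac2{125}\Bigl[\frac12\Bigl(\frac{71}{16}-\frac{\tau^2}2\Bigr)^2+\frac{\tau^3}6\Bigr]-\frac{49}{250}\Bigl[\frac17\Bigl(\frac{67}{28}+\frac{\rho^2}2\Bigr)^2-\frac{\rho^3}6\Bigr]\\
&=\text{const}-\frac{(s-3)^4}{200}.
\end{aligned}
$$

So $G_1$ is not regular, and every solution of (1.2) has $a^0(0)=3$.

Let $N$ be a multiple of $1000$ and let $k\le h^{3/2}$. On each of the two pieces of $G_1$, the variation of $u_s''$ is bounded uniformly in $s$. The error of the trapezoidal rule on a piece is therefore $h^2/12$ times the increment of $u_s'$, up to $O(h^3)$. Since $u_s'=z'/a_s(u_s)$,

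$$
\int_{G_1}u_h(a_s)\,dx=\text{const}(h)-\frac{(s-3)^4}{200}-\frac{\kappa h^2}{s}+O(h^3),\qquad\kappa=\frac1{12}\Bigl(\frac{125}2-\frac{250}{49}\Bigr)>4.
$$

Let $b$ solve (3.1) and put $s=\tilde b(0)$. Lemmas 2.1, 3.1, 3.2 and Theorem 2.1 give $\Psi^h(a_{s'})\le\Psi^h(a_s)+Ck^2$ for every $s'\in S$. Choosing $s'=3+h^{2/3}$, we obtain

$$
\kappa\Bigl(\frac13-\frac1s\Bigr)\ge\Bigl(\frac\kappa{10}-\frac1{200}\Bigr)h^{2/3}-Ch.
$$

Since $|b(0)-s|\le k$, it follows that $\|b-a^0\|_\infty\ge ch^{2/3}$ for small $h$ and every exact solution $a^0$. But $\varepsilon^{1/2}\le2h$. Hence the regularity hypothesis in Theorem 4.2 cannot be omitted.
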